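# A sharp damping condition for passivity-based sliding mode control of flexible port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether passivity protects the sliding mode itself, beyond Lyapunov stability, against unmodeled elastic dynamics. The plant is a mechanical port-Hamiltonian system with finitely or infinitely many degrees of freedom, linear elasticity and damping, and collocated actuators and sensors. Its inertia may depend on the actuated coordinates, within uniform bounds. The controller is the twisting law, which is passive and whose gains depend only on a bound for the disturbance. Suppose that, with the actuators locked, vibrations of frequency $\omega$ are damped at a positive nondecreasing rate $\gamma(\omega)$. We prove that an exact sliding mode is reached in finite time if $\int_1^\infty d\omega/(\omega\gamma(\omega))<\infty$, with a time bound independent of the number of modes. The condition is sharp. For every rate $\gamma=O(\omega^{1/5})$ that violates it, every positive disturbance bound and all admissible gains, we construct a linear plant and a disturbance for which a lasting sliding mode never occurs. For constant inertia and coercive stiffness, the positive result extends to exact tracking under smooth unmatched disturbances.

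## 1 Introduction

Passivity-based control stabilizes a port-Hamiltonian system by modifying its energy and adding dissipation [1]. A controller that is passive at the physical force–velocity port has a further merit: it cannot feed energy indefinitely into elastic modes that were left out of the model.

Sliding mode control has a different merit. It makes an output vanish identically after a finite time in spite of bounded disturbances [2]. The usual proofs need a differential equation of known order for this output, with a bounded remainder. Unmodeled dynamics can invalidate that equation and cause chattering [3].

Fujimoto et al. [4] and Sakata, Fujimoto and Maruta [5] combined the two methods by using nonsmooth artificial potentials. In [5], a shaped Hamiltonian gives Lyapunov stability, and finite-time reaching follows from an equation $\dot\sigma=-\Lambda\nabla U(\sigma)$ for the sliding variable. That equation is obtained by model-based compensation of a fully actuated rigid plant. It thus remains to be seen whether the combination has both merits. Does a passive sliding mode controller stay exact when the plant has arbitrarily many unknown elastic modes?

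We study this question for Levant's twisting law [6], whose finite-time stability for rigid systems is well known [6, 7]. For distributed plants, finite-time reaching has been obtained with sliding variables that are functionals of the distributed state, chosen to satisfy a scalar differential equation [8, 9]. This requires a model and distributed measurements. The closest work with collocated measurements is that of Pisano and Orlov [10], who prove asymptotic stability of a heat process under a boundary twisting law. Funnel control of passive infinite-dimensional systems [11] gives a prescribed accuracy but not exact convergence. On the negative side, a string with distributed dry friction cannot stop in finite time if its initial velocity is unbounded [12]. We know of no earlier criterion for finite-time reaching in terms of the damping of the structure.

This paper gives such a criterion. If $\gamma(\omega)$ bounds from below the damping rate of the locked structure at frequency $\omega$, in the sense of Assumption 2, the criterion is

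$$\int_1^\infty\frac{d\omega}{\omega\,\gamma(\omega)}<\infty. \tag{1}$$

Theorem 1 shows that under (1) the classical twisting gains enforce a sliding mode from every finite-energy state. No relative degree is assumed, and the damping may be arbitrarily light. Theorem 3 shows that (1) is also necessary for this conclusion, among rates $\gamma=O(\omega^{1/5})$. Without it, a small disturbance can pass the chattering from each mode to the next forever, even from smooth initial data. Thus structural and Kelvin–Voigt damping suffice, while viscous damping in general does not.

Section 2 describes the plant and the controller. Section 3 proves finite-time reaching, and Section 4 treats tracking and unmatched disturbances. Section 5 proves the converse. Examples and conclusions are in Sections 6 and 7.

### Notation

We fix a norm $U$ on $\mathbb R^m$, with dual norm $U^*$ and subdifferential $\partial U$. Thus $s\in\partial U(y)$ means $U^*(s)\le1$ and $s^\top y=U(y)$. The total variation of $y$ on an interval $J$, measured with $U$, is $\operatorname{Var}_Jy$. For a bilinear form we write $k(w)=k(w,w)$. In Sections 2–4, $c$ denotes positive constants that depend only on the quantities $a,b,\delta,\mu,\gamma$ introduced below.

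## 2 Preliminaries

### 2.1 Port-Hamiltonian systems with elastic modes

Let $X$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The stiffness $k$ and the damping $r$ are symmetric positive semidefinite forms on a dense subspace $V$, which is complete for the norm

$$\|w\|^2=|w|^2+k(w)+r(w).$$

The actuated coordinates are $y=Cq$, where $C:V\to\mathbb R^m$ is linear, bounded and onto. With $D$ the operator of the form $r$, the plant is

$$\begin{pmatrix}\dot q\\ \dot p\end{pmatrix}=\begin{pmatrix}0&I\\-I&-D\end{pmatrix}\begin{pmatrix}\nabla_qH_0\\ \nabla_pH_0\end{pmatrix}+\begin{pmatrix}0\\ C^*\end{pmatrix}(u+d),\qquad H_0=\tfrac12\langle p,M(y)^{-1}p\rangle+\tfrac12k(q). \tag{2}$$

The disturbance $d$ is measurable and satisfies $U^*(d(t))\le\delta$. The precise meaning of (2) is that $p=M(y)\dot q$ and, for all $\phi\in V$,

$$\frac d{dt}\big[\langle p,\phi\rangle+r(q,\phi)\big]+k(q,\phi)=f^\top C\phi, \tag{3}$$

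where $f=u+d+g$ and $g_i=\frac12\langle\partial_iM(y)\dot q,\dot q\rangle$.

**Assumption 1.** The inertia $M$ is a $C^1$ map into the bounded self-adjoint operators on $X$, normalized by $M(0)=I$. There are $\mu\ge1$ and a linear right inverse $\Psi$ of $C$ such that, for all $y,\xi\in\mathbb R^m$,

$$\mu^{-1}I\preceq M(y)\preceq\mu I,\qquad \|M'(y)\xi\|_{X\to X}\le\mu U(\xi),\qquad\|\Psi\xi\|\le\mu U(\xi).$$

The configurations with locked actuators form the space $V_0=\ker C$. Let $X_0$ be its closure in $X$, and set

$$|w|_*=\sup\{\langle w,\phi\rangle:\phi\in V_0,\ \|\phi\|\le1\}\le|w|.$$

**Assumption 2.** There is a nondecreasing function $\gamma:[0,\infty)\to(0,\infty)$ such that

$$|w|^2\le\frac{r(w)}{\gamma(\omega)}+\omega^2|w|_*^2\qquad\text{for all }w\in V_0,\ \omega\ge0. \tag{4}$$

This has the form of a super-Poincaré inequality [13]. To interpret it, let $\Omega$ be the positive self-adjoint operator on $X_0$ with domain $V_0$ and $|\Omega w|=\|w\|$. Its spectrum plays the role of the natural frequencies of the locked structure, and $|w|_*=|\Omega^{-1}w|$ on $X_0$. Since $1\le\gamma(s)/\gamma(\omega)+\omega^2/s^2$ for all $s>0$, inequality (4) holds whenever $r(w)\ge|\gamma(\Omega)^{1/2}w|^2$ on $V_0$. The damping need not be diagonal in the modes.

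### 2.2 Nonsmooth energy shaping and damping injection

As in [5], we take a norm as the artificial potential. We use the same norm as a dissipation function, which gives the twisting law

$$u\in-a\,\partial U(y)-b\,\partial U(\dot y). \tag{5}$$

For $U=\|\cdot\|_1$ this reads $u=-a\operatorname{sgn}y-b\operatorname{sgn}\dot y$. Throughout the paper the gains satisfy the classical condition

$$\beta:=\min\{b-\delta,\ a-b-\delta\}>0. \tag{6}$$

The closed-loop Hamiltonian is $H=H_0+aU(y)$.

In finite dimensions, $\frac d{dt}U(y)=s^\top\dot y$ almost everywhere for any selection $s\in\partial U(y)$. Hence every Filippov solution satisfies

$$H(t)+\int_s^tr(\dot q)+\beta\operatorname{Var}_{[s,t]}y\le H(s). \tag{7}$$

In general we make (7) part of the notion of solution. Write $r(v,w)=(Bv,Bw)_V$ with $B$ bounded on $V$, and interpret $B\dot q$ as $\frac d{dt}Bq$.

**Definition 1.** A *solution* is a pair $(q,u)$ on $[0,\infty)$ with the following properties.

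1. The function $q$ is weakly continuous in $V$ and locally Lipschitz in $X$, and $\dot q$ is weakly continuous in $X$. Moreover $Bq\in H^1_{\rm loc}([0,\infty);V)$, and $y$ has locally bounded variation.
2. Equation (3) holds, $u$ is measurable, and $u\in-a\,\partial U(y)-b\,\partial U(0)$ almost everywhere.
3. Inequality (7) holds for all $s\le t$ in a set $\mathcal T$ of full measure that contains $0$.

The solution is *strict* if $y$ is locally absolutely continuous and (5) holds almost everywhere.

The class is deliberately wide, and Theorem 1 covers all of it, so uniqueness is not needed. For every solution, $y$ is continuous and

$$(u+d)^\top y\le-\beta U(y). \tag{8}$$

Equation (3) gives $\dot p\in L^2_{\rm loc}(V')$. If $\phi(t)$ is locally bounded in $V$ and locally Lipschitz in $X$, mollifying $\phi$ in time therefore yields

$$\frac d{dt}\langle p,\phi\rangle=\langle p,\dot\phi\rangle-r(\dot q,\phi)-k(q,\phi)+f^\top C\phi. \tag{9}$$

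### 2.3 Sliding motions

A *regular sliding motion* on $[s,\infty)$ is a function $z\in C^1([s,\infty);V_0)\cap C^2([s,\infty);X_0)$ such that $\langle\ddot z,\phi\rangle+r(\dot z,\phi)+k(z,\phi)=0$ for all $\phi\in V_0$. Writing $\phi=(\phi-\Psi C\phi)+\Psi C\phi$, we obtain

$$\langle\ddot z,\phi\rangle+r(\dot z,\phi)+k(z,\phi)=\lambda_z^\top C\phi\qquad(\phi\in V) \tag{10}$$

with a continuous function $\lambda_z$. This is the equivalent control, the force that holds $y$ at zero.

These motions are generated by the operator $\mathcal A:(z,\dot z)\mapsto(\dot z,\ddot z)$ on $V_0\times X_0$. Its domain consists of the pairs $(\zeta,v)\in V_0\times V_0$ for which $k(\zeta,\cdot)+r(v,\cdot)$ is $|\cdot|$-bounded on $V_0$. The operator $\mathcal A-I$ is dissipative, and $2I-\mathcal A$ is onto by the Lax–Milgram lemma. By the Lumer–Phillips theorem [14], $\mathcal A$ generates a semigroup, and each pair in its domain starts a regular sliding motion.

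The quantity $|\dot z|^2+k(z)$ is nonincreasing along these motions and, by density, along all orbits of the semigroup. Since $(\dot z,\ddot z)$ is also an orbit, the seminorm

$$N_z=\big(|\dot z|^2+k(z)+|\ddot z|^2+k(\dot z)\big)^{1/2}$$

is nonincreasing in time. Taking $\phi=\dot z$ in (10) gives $r(\dot z)\le N_z^2/2$. Taking $\phi=\Psi\xi$ then gives

$$U^*(\lambda_z)\le2\mu N_z. \tag{11}$$

## 3 Stabilization by passivity-based sliding mode control

Assumptions 1 and 2 are in force in this section. We first establish asymptotic convergence and then finite-time reaching.

### 3.1 Decay of the Hamiltonian

For $w\in V$, apply (4) to $w-\Psi Cw$. This gives

$$|w|\le\big(r(w)/\gamma(\omega)\big)^{1/2}+\omega|w|_*+c(1+\omega)U(Cw).$$

Multiplying by $|w|$ and using Young's inequality, we get

$$|w|^2\le2r(w)/\gamma(\omega)+2\omega^2|w|_*^2+c(1+\omega)|w|\,U(Cw).$$

Now let $e=q-z$, where $q$ is a solution and $z$ is a regular sliding motion, possibly zero. We apply the last inequality to time mollifications of $\dot e$ inside a bounded interval $J$ and pass to the limit. Since $Ce=y$, the result is

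$$\int_J|\dot e|^2\le\frac2{\gamma(\omega)}\int_Jr(\dot e)+2\omega^2\int_J|\dot e|_*^2+c(1+\omega)\sup_J|\dot e|\ \operatorname{Var}_Jy. \tag{12}$$

**Lemma 1.** Every solution satisfies $H(t)\le c\,\big(H(0)+H(0)^{5/2}+r(q(0))\big)/t$ for $0<t\in\mathcal T$.

*Proof.* Put $h=H(0)$. By (7) and (12) with $z=0$ and $\omega=0$, we have $\int_0^\infty|\dot q|^2\le c(h+h^{3/2})$. Let $W=\langle p,q\rangle+\frac12r(q)$. Formula (9) with $\phi=q$ gives

$$\dot W=\langle p,\dot q\rangle-k(q)+f^\top y. \tag{13}$$

Since $|g^\top y|\le ch|\dot q|^2$, it follows from (8) that

$$\int_0^t\big(k(q)+\beta U(y)\big)\le c(1+h)\int_0^t|\dot q|^2+W(0)-W(t).$$

By (4) with $\omega=0$, we have $|q|\le c\,(r(q)^{1/2}+U(y))$. Hence $|\langle p,q\rangle|\le\frac12r(q)+c(h+h^{3/2})$, and so $W(0)-W(t)\le r(q(0))+c(h+h^{3/2})$. Altogether $\int_0^\infty H\le c\,(h+h^{5/2}+r(q(0)))$. The claim follows because $H$ is nonincreasing on $\mathcal T$. ∎

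In finite dimensions, strict solutions exist by Filippov's theory [15]. The next lemma treats distributed plants by Galerkin's method, which was used for parabolic sliding modes in [16].

**Lemma 2.** Suppose that the embedding $V\subset X$ is compact and that $\gamma$ is unbounded. Then a solution exists for every initial state in $V\times X$. It can be taken strict if for every $\eta>0$ there is $c_\eta$ with $U(Cw)\le\eta\,r(w)^{1/2}+c_\eta|w|$ on $V$.

*Proof.* Restrict (3), (5) to increasing finite-dimensional subspaces with dense union in $V$, with initial data converging in $V\times X$. Let $(q_n,u_n)$ be Filippov solutions. By (7) they are global. On bounded intervals, $q_n$ is bounded in $L^\infty(V)$, $\dot q_n$ in $L^\infty(X)$, $B\dot q_n$ in $L^2(V)$, and $\dot y_n$ in $L^1$. By (3), $\langle p_n,\phi\rangle$ is bounded in $H^1$ for each $\phi$ in one of the subspaces and large $n$.

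By the Arzelà–Ascoli theorem, along a subsequence $q_n(t)\to q(t)$ weakly in $V$ and strongly in $X$ for every $t$. Likewise $p_n(t)\to p(t)$ and $\dot q_n(t)\to\dot q(t)$ weakly in $X$, hence strongly in $V'$. The limit has property 1 of Definition 1.

Let $\Theta(w)=r(w)^{1/2}+U(Cw)$. The set $\{\Theta\le1\}$ is precompact in $X$. Indeed, for any sequence in it, the vectors $w-\Psi Cw$ are bounded in $X$ by (4). They thus have a subsequence that is Cauchy for $|\cdot|_*$, and this subsequence is Cauchy in $X$ by (4) with $\omega$ large. The usual compactness argument now gives

$$|w|\le\eta\,\Theta(w)+c'_\eta\|w\|_{V'}\qquad\text{for every }\eta>0.$$

We apply this to $\dot q_n-\dot q_l$ and integrate. It follows that $\dot q_n\to\dot q$ in $L^1_{\rm loc}(X)$, hence in $L^2_{\rm loc}(X)$. Thus $g_n\to g$ in $L^1_{\rm loc}$. Taking weak-$*$ limits of the two selections in (5), we obtain property 2.

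Identity (13) holds for $q_n$ and for $q$. Comparing its integrated forms shows that

$$\int_0^tk(q_n)+\tfrac12r(q_n(t))\to\int_0^tk(q)+\tfrac12r(q(t)).$$

Both terms are weakly lower semicontinuous, so each converges, and $\int_0^tk(q_n-q)\to0$. Along a subsequence, the Hamiltonians therefore converge almost everywhere and at $t=0$. Property 3 follows by lower semicontinuity.

Under the additional hypothesis, $\dot y_n$ is Cauchy in $L^2_{\rm loc}$, and (5) passes to the limit. ∎

### 3.2 Finite-time reaching

The Hamiltonian cannot be expected to vanish in finite time, because the structure keeps vibrating after $y$ has stopped. We therefore measure the distance to a regular sliding motion $z$. Put

$$e=q-z,\qquad\pi=p-\dot z,\qquad E_z=\tfrac12\langle M(y)\dot e,\dot e\rangle+\tfrac12k(e)+aU(y).$$

Then $|\pi-\dot e|\le\mu U(y)|\dot q|$, and subtracting (10) from (3) gives

$$\frac d{dt}\big[\langle\pi,\phi\rangle+r(e,\phi)\big]+k(e,\phi)=(f-\lambda_z)^\top C\phi\qquad(\phi\in V). \tag{14}$$

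Fix $\nu\in(0,1]$ such that $2\mu\nu+\mu^2\nu^2\le\beta/2$ and $\mu(1+\sqrt{2\mu})\nu^2\le a/2$.

**Lemma 3.** Let $s\in\mathcal T$, $H(s)\le\nu^2$ and $N_z(s)\le\nu$. Then for $s\le t\in\mathcal T$ we have $U^*(g)+U^*(\lambda_z)\le\beta/2$ and

$$E_z(t)+\int_s^tr(\dot e)+\frac\beta2\operatorname{Var}_{[s,t]}y\le\exp\Big(\frac{t-s}2\Big)E_z(s). \tag{15}$$

*Proof.* We have $|\dot q|^2\le2\mu\nu^2$, so $U^*(g)\le\mu^2\nu^2$. With (11) this proves the first claim. Next,

$$E_z-H=-\langle p,\dot z\rangle-k(q,z)+\tfrac12\langle M\dot z,\dot z\rangle+\tfrac12k(z)$$

is continuous in time. In the sense of measures,

$$\begin{aligned}
\tfrac d{dt}\langle p,\dot z\rangle&=\langle p,\ddot z\rangle-r(\dot q,\dot z)-k(q,\dot z),\\
\tfrac d{dt}k(q,z)&=k(q,\dot z)-\langle\dot q,\ddot z\rangle-r(\dot q,\dot z)+\lambda_z^\top\dot y,\\
\tfrac d{dt}\tfrac12\big[\langle M\dot z,\dot z\rangle+k(z)\big]&=\langle(M-I)\dot z,\ddot z\rangle-r(\dot z)+\tfrac12\langle(M'\dot y)\dot z,\dot z\rangle.
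\end{aligned}$$

The first line is (9). The second follows by testing (10) with mollifications of $\dot q$, and the third by testing it with $\dot z$. Hence

$$\tfrac d{dt}(E_z-H)=r(\dot q)-r(\dot e)-\lambda_z^\top\dot y+\tfrac12\langle(M'\dot y)\dot z,\dot z\rangle-\langle(M-I)\dot e,\ddot z\rangle.$$

The two terms containing $\dot y$ contribute at most $\frac\beta2\operatorname{Var}y$. The last term is at most $\mu U(y)|\dot e|\nu\le E_z/2$. Adding (7), we bound the left side of (15) by $E_z(s)+\frac12\int_s^tE_z$. Gronwall's lemma gives (15). ∎

The next lemma is the main step. It shows that a small relative energy can be made much smaller, on average, by a small change of the sliding motion. Define

$$\tau(\varepsilon)=\frac1{\gamma(\varepsilon^{-1/8})}+\varepsilon^{1/4}.$$

**Lemma 4.** There is a constant $c_1$, depending only on $a,b,\delta,\mu,\gamma$, with the following property. Suppose that $s\in\mathcal T$, $H(s)\le\nu^2$, $0<\varepsilon\le1$, $E_z(s)\le\varepsilon$ and $N_z(s)+c_1\varepsilon^{1/4}\le\nu$. Then there is a regular sliding motion $z^+$ on $[s,\infty)$ such that

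$$N_{z^+-z}(s)\le c_1\varepsilon^{1/4},\qquad\int_s^{s+1}E_{z^+}\le c_1\,\varepsilon\,\tau(\varepsilon). \tag{16}$$

*Proof.* *Step 1: the slow part of the error is added to $z$.* Put

$$h=\varepsilon^{1/4},\qquad\xi=q(s)-z(s)-\Psi y(s)\in V_0,\qquad\pi_0=p(s)-\dot z(s).$$

Then $U(y(s))+k(\xi)+|\pi_0|^2\le c\varepsilon$. We take one implicit Euler step of the locked dynamics. By the Lax–Milgram lemma there is $v\in V_0$ such that, with $\zeta=\xi+hv$,

$$\langle v-\pi_0,\phi\rangle+h\,r(v,\phi)+h\,k(\zeta,\phi)=0\qquad(\phi\in V_0). \tag{17}$$

Taking $\phi=v$ gives

$$|v|^2+2h\,r(v)+k(\zeta)\le|\pi_0|^2+k(\xi)\le c\varepsilon.$$

By (17), the pair $(\zeta,v)$ lies in the domain of $\mathcal A$. The motion it starts at time $s$ has initial acceleration of norm at most $|v-\pi_0|/h$. Also $k(v)=k(\zeta-\xi)/h^2\le c\varepsilon/h^2$.

Let $z^+$ be the sum of this motion and $z$. Then $N_{z^+-z}(s)\le c\sqrt\varepsilon/h=c\varepsilon^{1/4}$. This is the first part of (16), and for $c_1$ large enough it allows us to apply Lemma 3 to $z^+$.

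From now on $e,\pi,E$ refer to $z^+$. We have $e(s)=\Psi y(s)-hv$ and $\pi(s)=\pi_0-v$, so

$$E(s)\le c\varepsilon,\qquad|e(s)|^2\le c\varepsilon^{3/2},\qquad r(e(s))\le c\varepsilon^{5/4}. \tag{18}$$

*Step 2: the remaining error is small in a weak norm.* Let $J=[s,s+1]$ and $w(t)=-h\zeta+\int_s^te$. By (15), (18) and integration in time, on $J$ we have

$$|\dot e|^2+|\pi|^2+\|e\|^2+k(w)+U(y)+|\pi-\dot e|+\int_Jr(\dot e)+\operatorname{Var}_Jy\le c\varepsilon. \tag{19}$$

The pointwise bounds extend from $\mathcal T$ to all of $J$ by weak continuity. Note that $y$ is of order $\varepsilon$, rather than $\sqrt\varepsilon$, because the potential is nonsmooth.

Consider the linear functional

$$\ell_t(\phi)=\langle\pi(t),\phi\rangle+r(e(t)-\Psi y(s),\phi)+k(w(t),\phi).$$

For $\phi\in V_0$, it vanishes at $t=s$ by (17) and is constant in $t$ by (14). Since $e-\Psi y\in V_0$, we obtain $\ell_t(e)=\ell_t(\Psi y)$, that is,

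$$\frac12\frac d{dt}\big(|e|^2+k(w)\big)+r(e)=\ell_t(\Psi y)+r(\Psi y(s),e)-\langle\pi-\dot e,e\rangle.$$

By (19), each term on the right is at most $c\varepsilon^{3/2}$. The initial value $|e(s)|^2+h^2k(\zeta)$ obeys the same bound. Therefore

$$\sup_J\big(|e|^2+k(w)\big)+\int_Jr(e)\le c\varepsilon^{3/2}. \tag{20}$$

Since $\ell_t$ vanishes on $V_0$, we also have $|\dot e|_*\le r(e)^{1/2}+k(w)^{1/2}+c\varepsilon$. Thus $\int_J|\dot e|_*^2\le c\varepsilon^{3/2}$.

*Step 3: the kinetic and potential energies.* Inequality (12) with $\omega=\varepsilon^{-1/8}$ now gives

$$\int_J|\dot e|^2\le\frac{c\varepsilon}{\gamma(\varepsilon^{-1/8})}+c\varepsilon^{5/4}+c\varepsilon^{11/8}\le c\,\varepsilon\,\tau(\varepsilon).$$

Next we test (14) with $e$, as in (13). By (8) and the first claim of Lemma 3,

$$\frac d{dt}\big[\langle\pi,e\rangle+\tfrac12r(e)\big]\le\langle\pi,\dot e\rangle-k(e)-\tfrac\beta2U(y).$$

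Integrating and using (18)–(20), we find

$$\int_J\big(k(e)+\tfrac\beta2U(y)\big)\le\int_J\langle\pi,\dot e\rangle+\tfrac12r(e(s))+2\sup_J|\pi||e|\le\int_J|\dot e|^2+c\varepsilon^{5/4}.$$

Together with the kinetic estimate, this proves the second part of (16). ∎

We can now prove the main result.

**Theorem 1.** Consider the plant (2) with the controller (5), (6). Suppose that Assumptions 1 and 2 and condition (1) hold. Then there are $c,\varepsilon_*>0$, depending only on $a,b,\delta,\mu,\gamma$, such that for every solution there is a time $T$ with

$$y(t)=0\quad\text{for all }t\ge T,\qquad T\le c\,\big(1+H(0)^{5/2}+r(q(0))\big).$$

If $0<H(0)\le\varepsilon_*$, one can take

$$T\le c\left(H(0)^{1/4}+\int_{\frac12H(0)^{-1/8}}^\infty\frac{d\omega}{\omega\,\gamma(\omega)}\right).$$

On $(T,\infty)$, the net force $u+d$ agrees almost everywhere with a continuous function that tends to zero.

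*Proof.* Condition (1) forces $\gamma(\omega)\to\infty$, so $\tau(\varepsilon)$ decreases to zero with $\varepsilon$. Choose $\varepsilon_*\le\nu^2$ such that

$$4c_1\tau(\varepsilon_*)\le1,\qquad c_1\sum_{j\ge0}(2^{-j}\varepsilon_*)^{1/4}\le\nu.$$

Let $0<\varepsilon_0\le\varepsilon_*$, and let $t_0\in\mathcal T$ satisfy $H(t_0)\le\varepsilon_0$. Put $\varepsilon_j=2^{-j}\varepsilon_0$ and $z_0=0$. We construct times $t_j\in\mathcal T$ and regular sliding motions $z_j$ with

$$E_{z_j}(t_j)\le\varepsilon_j,\qquad N_{z_j}(t_j)\le c_1\sum_{i<j}\varepsilon_i^{1/4}. \tag{21}$$

This holds for $j=0$. Given (21), apply Lemma 4 at time $t_j$ and set $z_{j+1}=z_j^+$. The mean of $E_{z_{j+1}}$ over $[t_j,t_j+4c_1\tau(\varepsilon_j)]$ is at most $\varepsilon_j/4$. This interval therefore contains a time $t_{j+1}\in\mathcal T$ at which (21) holds for $j+1$.

Since $\gamma$ is nondecreasing, the limit $T=\lim t_j$ satisfies

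$$T-t_0\le4c_1\sum_j\tau(\varepsilon_j)\le c\left(\varepsilon_0^{1/4}+\int_{\frac12\varepsilon_0^{-1/8}}^\infty\frac{d\omega}{\omega\,\gamma(\omega)}\right)<\infty.$$

For $T\le t\in\mathcal T$, Lemma 3 gives

$$aU(y(t))\le E_{z_j}(t)+\int_T^tr(\dot q-\dot z_j)\le\exp\Big(\frac{t-t_0}2\Big)\varepsilon_j\to0. \tag{22}$$

By continuity, $y=0$ on $[T,\infty)$. The first time bound follows by taking $\varepsilon_0=\varepsilon_*$ and choosing $t_0$ with Lemma 1. The second follows by taking $t_0=0$ and $\varepsilon_0=H(0)$.

Finally, by (11) and (16), the functions $\lambda_{z_j}$ converge uniformly on $[T,\infty)$ to a continuous function $\lambda$. By (22), $\dot z_j\to\dot q$ locally uniformly in $X$ there, so $g$ is continuous. Also by (22), the left side of (14) for $z=z_j$ tends to zero in distributions on $(T,\infty)$. Hence $u+d=\lambda-g$ almost everywhere, and $U^*(\lambda-g)\le c\varepsilon_0^{1/4}$. By Lemma 1 the construction can be restarted later with $\varepsilon_0$ arbitrarily small. Thus $\lambda-g$ tends to zero. ∎

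After time $T$, the actuated coordinates do not move and no oscillating relay force acts on the structure, although infinitely many modes may still be vibrating. The constants involve neither the number of modes nor their spacing. The controller uses neither $\mu$ nor $\gamma$.

**Remark 1.** In [5], the Hamiltonian proves stability and the single function $U(\sigma)$ proves reaching. Here the second role is played by the sequence $E_{z_j}$. The iteration follows the pattern of excess-decay arguments in elliptic regularity theory. Stage $j$ adds a force of order $\varepsilon_j^{1/4}$ to the equivalent control and lasts a time of order $\tau(\varepsilon_j)$. The forces are always summable, and the times are summable exactly when (1) holds.

## 4 Application to trajectory tracking control

We now add an unmatched force $d_{\rm um}(t)\in V'$, so that the right side of (3) contains the extra term $d_{\rm um}(\phi)$. The objective is $y=y^{\rm d}(t)$.

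### 4.1 Transformation to an error system

**Assumption 3.** The inertia is constant, and $\|w\|^2\le\mu k(w)$ on $V_0$. The functions $y^{\rm d}$ and $d_{\rm um}$ are of class $C^4$ and $C^2$, respectively. They and their derivatives up to these orders are bounded by $L$, in the norms $U$ and $\|\cdot\|_{V'}$.

**Lemma 5.** Under Assumptions 1–3, the forced plant has a motion $q^{\rm d}$ with $Cq^{\rm d}=y^{\rm d}$ whose net actuator force $\lambda^{\rm d}$ satisfies $U^*(\lambda^{\rm d})\le c_2L$. The constant $c_2$ depends only on $\mu$ and $\gamma(0)$.

*Proof.* For small $\eta>0$, the function

$$\tfrac12\big(|\dot z|^2+k(z)\big)+\eta\big(\langle z,\dot z\rangle+\tfrac12r(z)\big)$$

is equivalent to $\|z\|^2+|\dot z|^2$. Along regular sliding motions its derivative is at most $-(\gamma(0)-\eta)|\dot z|^2-\eta k(z)$. Hence the semigroup of $\mathcal A$ is exponentially stable.

Define $\chi(t)\in V_0$ by

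$$k(\chi,\phi)=d_{\rm um}(\phi)-\langle\Psi\ddot y^{\rm d},\phi\rangle-r(\Psi\dot y^{\rm d},\phi)-k(\Psi y^{\rm d},\phi)\qquad(\phi\in V_0).$$

Then $\chi,\dot\chi,\ddot\chi$ are continuous and bounded by $cL$ in $V$. The solution $x=(x_1,x_2)$ of $\dot x=\mathcal Ax-(\dot\chi,0)$ with $x(0)=0$ is therefore classical, and $x,\dot x$ are bounded by $cL$.

Put $q^{\rm d}=\Psi y^{\rm d}+\chi+x_1$. Then $\dot q^{\rm d}=\Psi\dot y^{\rm d}+x_2$ and $\|q^{\rm d}\|+\|\dot q^{\rm d}\|+|\ddot q^{\rm d}|\le cL$. By construction, the functional

$$\langle\ddot q^{\rm d},\phi\rangle+r(\dot q^{\rm d},\phi)+k(q^{\rm d},\phi)-d_{\rm um}(\phi)$$

vanishes on $V_0$, so it equals $(\lambda^{\rm d})^\top C\phi$ for some $\lambda^{\rm d}$. Testing with $\phi=\Psi\xi$ gives the bound. Only $\mu$ and $\gamma(0)$ entered the constants. ∎

### 4.2 Controller design

Let $\tilde q=q-q^{\rm d}$ and $\tilde y=y-y^{\rm d}$. Solutions are understood by applying Definition 1 to $\tilde q$.

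**Theorem 2.** Suppose that Assumptions 1–3, (1) and (6) hold, and that $U^*(d(t))+c_2L\le\delta$. Under the feedback

$$u\in-a\,\partial U(\tilde y)-b\,\partial U(\dot{\tilde y}),$$

every solution satisfies $y(t)=y^{\rm d}(t)$ after a finite time. This time obeys the bounds of Theorem 1, evaluated at the initial error.

*Proof.* The plant is linear, so $\tilde q$ satisfies (3) with no unmatched force and with the matched disturbance $d-\lambda^{\rm d}$. By Lemma 5 this disturbance is bounded by $\delta$. Theorem 1 applies. ∎

The motion $q^{\rm d}$ appears only in the proof. The controller needs no feedforward term, and the unmatched force leaves no residual error in $y$.

## 5 Robustness analysis: necessity of the damping condition

By Lemma 1, any positive damping rate gives asymptotic convergence. We now show that an exact sliding mode needs more.

**Theorem 3.** Let $\gamma$ be positive and nondecreasing, with $\gamma(\omega)=O(\omega^{1/5})$, and suppose that (1) fails. Let $m=1$, $U=|\cdot|$ and $\delta>0$, and let $a,b$ satisfy (6). Then there is a linear plant satisfying Assumptions 1 and 2, with this $\gamma$, that has the following property. There are initial states of arbitrarily small energy, and for each a piecewise smooth disturbance with $|d|\le\delta$, such that strict solutions exist and none of them has $y=0$ on a half-line.

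*Proof.* In this proof $c$ denotes absolute constants. We may replace $\gamma$ by $\max\{\gamma,\log(2+\omega)\}$, which only strengthens (4). The integral still diverges: by Cauchy condensation, $\sum\min\{a_n,1/n\}=\infty$ for every positive nonincreasing sequence with $\sum a_n=\infty$.

*Step 1: the plant.* Put $F=a+b+\delta$. For a positive integer $K$, let

$$\alpha=\frac\delta{4\sqrt K},\qquad\kappa=\frac\alpha{8F}.$$

Since $K\kappa$ grows like $\sqrt K$, we can fix $K$ such that $2F\mathrm e^{-K\kappa}\le\alpha/8$. Let $R\ge4$ be an integer, to be chosen in Step 3 in terms of $F/\alpha$ only. Set

$$\omega_n=R^n,\qquad\gamma_n=8\gamma(8\omega_n),\qquad\rho_n^2=\gamma_n\omega_n^{-1/2}.$$

We keep the indices $n\ge n_1$, where $n_1\ge1$ is so large that $\gamma_n\le\omega_n^{1/4}$ and $\sum\rho_n^2\le1/16$. The plant, on $X=\ell^2$ and with $f=u+d$, is

$$\ddot q_0=f,\qquad\ddot q_n+2\gamma_n\dot q_n+(\omega_n^2+\gamma_n^2)q_n=\rho_nf,\qquad y=q_0+\sum_{n\ge n_1}\rho_nq_n. \tag{23}$$

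Assumption 1 holds with $\mu=1$ and $\Psi$ the inclusion of the coordinate $q_0$.

To check (4), let $w\in V_0$, so that $|w_0|\le|w|/4$. Split the other coordinates into $w^-$, where $\omega_n\le\omega/8$, and the rest $w^+$. Then $|w^+|^2\le r(w)/(16\gamma(\omega))$. The vector $\phi=w^--\Psi Cw^-\in V_0$ satisfies

$$\|\phi\|\le\omega|w^-|/4,\qquad\langle w,\phi\rangle\ge|w^-|^2-|w||w^-|/16.$$

Hence $|w^-|\le\omega|w|_*/4+|w|/16$. Adding the three bounds gives

$$\tfrac{11}{16}|w|\le\tfrac14\big((r(w)/\gamma(\omega))^{1/2}+\omega|w|_*\big),$$

which implies (4). The embedding $V\subset X$ is compact and $C$ is bounded on $X$, so Lemma 2 provides strict solutions.

Take $q_0(0)=\dot q_0(0)=\epsilon>0$, with all other modes at rest, and consider any strict solution. Then $|f|\le F$, and

$$y_n:=\rho_nq_n=\omega_n^{-3/2}\operatorname{Im}\big(\mathrm e^{i\omega_nt}A_n\big),\qquad A_n(t)=\int_0^t\gamma_n\mathrm e^{-\gamma_n(t-s)}f(s)\,\mathrm e^{-i\omega_ns}ds.$$

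Differentiating gives $\dot y_n=\omega_n^{-3/2}\operatorname{Im}((i\omega_n-\gamma_n)\mathrm e^{i\omega_nt}A_n)$. Consequently

$$|A_n|\le F,\qquad|\dot A_n|\le2F\gamma_n,\qquad|y_n^{(j)}|\le3F\omega_n^{j-3/2}\quad(j=0,1,2). \tag{24}$$

Since also $|A_n(t)|\le F\gamma_nt$, we have $|\dot y-\epsilon|\le2Ft$. Thus $y$ and $\dot y$ are positive, and $u$ is constant, on $[0,\epsilon/(4F)]$.

*Step 2: the disturbance.* For a large integer $l_0\ge n_1$, define stages $I_l=[t_l,t_{l+1})$ for $l\ge l_0$ by

$$t_{l_0}=0,\qquad t_{l+1}=t_l+\kappa/\gamma_l.$$

Because (1) fails, $t_l\to\infty$. A *period* of stage $l$ is a subinterval of $I_l$ of length $2\pi/\omega_l$. We take $l_0$ so large that every stage contains a period and the first $K$ stages lie in $[0,\epsilon/(4F)]$.

During stage $l$ we excite the next $K$ modes at once, using a Riesz product of Salem–Zygmund type [17]:

$$d(t)=\frac\delta2\operatorname{Im}\prod_{j=l+1}^{l+K}\Big(1+\frac i{\sqrt K}\cos\omega_jt\Big),\qquad t\in I_l.$$

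Then $|d|\le\frac\delta2(1+1/K)^{K/2}<\delta$. An integer has at most one representation $\sum s_jR^j$ with $s_j\in\{0,\pm1\}$. Therefore, on every period $J$ of stage $l$,

$$\frac1{|J|}\int_Jd(t)\,\mathrm e^{-i\omega_nt}dt=\alpha\qquad(l<n\le l+K). \tag{25}$$

*Step 3: an excited mode hides the faster modes from the relay.* We claim that if $|A_l|\ge\alpha/4$ on $I_l$, then on every period $J$ of stage $l$ the output $y$ is not identically zero and

$$\Big|\frac1{|J|}\int_Ju(t)\,\mathrm e^{-i\omega_nt}dt\Big|\le\frac\alpha8\qquad(n>l). \tag{26}$$

Parametrize $J$ by the phase $\theta\in[0,2\pi]$ of mode $l$, and consider the two functions $\omega_l^{3/2}y$ and $\omega_l^{1/2}\dot y$. By (24), the modes contribute to them as follows.

- The sum of $q_0$ and the $y_j$ with $j<l$ has second time derivative at most $7F\omega_{l-1}^{1/2}$. Its contribution is affine in $\theta$ up to an error $cFR^{-1/2}$.
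- The modes $j>l$ contribute at most $cFR^{-1/2}$.
- Mode $l$ contributes a sinusoid of some amplitude $A\ge\alpha/4$, up to an error $cF\gamma_l/\omega_l\le cFR^{-1/2}$.

Thus, with $\eta=cFR^{-1/2}/\alpha$, each of the two functions is within $\eta A$ of a function of the form

$$h(\theta)=h_0+h_1\theta+A\sin(\theta+\theta_0).$$

By Rolle's theorem, $h$ has at most five zeros in $[0,2\pi]$. Outside a set of measure $c\eta^{1/3}$, we have $|h''|\ge A\eta^{1/3}$ on at most three intervals. On each of these, convexity or concavity shows that $\{|h|\le\eta A\}$ has measure at most $c\eta^{1/3}$.

Hence, outside a fraction $c\eta^{1/3}$ of $J$, both $y$ and $\dot y$ are nonzero and $u$ agrees with a step function that is bounded by $F$ and has at most ten jumps. The left side of (26) is therefore at most $cF(\eta^{1/3}+R^{-1})$. The claim follows for $R$ large in terms of $F/\alpha$.

*Step 4: the cascade.* Inequality (26) holds in the first $K$ stages, because $u$ is constant there. Let $n\ge l_0+K$, and suppose that (26) holds in the stages $n-K,\dots,n-1$. Put

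$$G(s)=\gamma_n\mathrm e^{-\gamma_n(t_n-s)},\qquad\psi(s)=f(s)\,\mathrm e^{-i\omega_ns}-\alpha,$$

with $f=0$ for $s<0$. Then $|\psi|\le2F$ and $A_n(t_n)-\alpha=\int_{-\infty}^{t_n}G\psi$.

Since $t_n-t_{n-K}\ge K\kappa/\gamma_n$, the times before $t_{n-K}$ contribute at most $2F\mathrm e^{-K\kappa}\le\alpha/8$. Divide each of the last $K$ stages into periods and one shorter remainder. By (25) and (26), each period $J$ contributes at most $\frac\alpha8\int_JG+2F|J|\operatorname{osc}_JG$. The function $G$ is increasing and bounded by $\gamma_n$ on $(-\infty,t_n]$, where its integral is one. Summing over the periods and the $K$ remainders, we get

$$|A_n(t_n)-\alpha|\le\frac\alpha4+cFK\frac{\gamma_n}{\omega_{n-K}}\le\frac\alpha4+cFKR^K\omega_n^{-3/4}\le\frac\alpha2,$$

provided $l_0$ is large enough.

By (24), $|A_n|\ge\alpha/2-2F\kappa=\alpha/4$ throughout $I_n$. Step 3 now gives (26) in stage $n$, and shows that $y$ is not identically zero there. By induction this holds for all $n\ge l_0+K$. Since $t_n\to\infty$, the theorem follows. ∎

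For $\delta>0$ and rates $\gamma=O(\omega^{1/5})$, Theorems 1 and 3 show that the law (5), (6) enforces a sliding mode on every plant of the class if and only if (1) holds. For example, when $\gamma(\omega)=\log^s(2+\omega)$ with $s\ge0$, this is the case exactly for $s>1$. The failure is hard to detect by the usual tests. The plant (23) has exponentially stable zero dynamics, its output tends to zero, and each of its finite modal truncations reaches the sliding mode by Theorem 1.

## 6 Examples

**Manipulators.** For a fully actuated rigid plant with constant damping, such as the two-link arm of [5], we have $V_0=\{0\}$ and Assumption 2 is void. Now add finitely many elastic coordinates, keeping an inertia that depends only on the joint angles and satisfies Assumption 1. If the damping is positive definite with the joints locked, then (4) holds with a rate satisfying (1), because $|w|\le\omega|w|_*$ on $V_0$ for large $\omega$. If a family of such models shares $\mu$ and a rate $\gamma$ satisfying (1), the reaching-time bound is the same for the whole family.

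**A cantilever with a tip force.** Let $X=L^2(0,1)$ and

$$V=\{w\in H^2(0,1):w(0)=w'(0)=0\},\qquad k(w)=\int_0^1(w'')^2,\qquad Cw=w(1).$$

For Kelvin–Voigt damping $r=\eta k$, inequality (4) holds with $\gamma$ proportional to $1+\omega^2$. For structural damping $r(w)=\eta\int(w')^2$, interpolation gives $H_0^1=[L^2,H_0^2]_{1/2}\subset\operatorname{dom}\Omega^{1/2}$. Since $V_0\subset H_0^1$, inequality (4) then holds with $\gamma$ proportional to $1+\omega$.

In both cases, for every $\eta>0$, Lemma 2 gives strict solutions, and Theorem 1 shows that the tip comes to rest at zero in finite time. Only the tip position and velocity are measured, and no tip mass is needed.

**A heat process.** Consider, as in [10],

$$q_t=q_{xx},\qquad q_x(0,t)=0,\qquad q_x(1,t)=v+\psi,\qquad\dot v=u,\qquad|\dot\psi|\le\delta.$$

The time derivative of its weak form is (3) with $V=H^1(0,1)$, $k=0$, $r(w)=\int(w')^2$, $Cw=w(1)$ and $d=\dot\psi$. Here $\gamma$ is proportional to $1+\omega^2$. Additional linear terms in $y$ and $\dot y$, as used in [10], can be absorbed into $k$ and $r$ without changing these forms on $V_0$. Theorem 1 shows that, for solutions in the sense of Definition 1, the boundary temperature vanishes identically after a finite time.

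## 7 Conclusion

For collocated mechanical port-Hamiltonian systems with linear elasticity and damping, a passive relay law that uses no plant model enforces an exact sliding mode whenever the damping rate satisfies (1). The reaching time does not depend on how many modes were neglected. If a rate of growth at most $\omega^{1/5}$ violates (1), asymptotic convergence survives but the sliding mode can be lost. Actuator lags, sampling, non-collocated sensors and nonlinear elasticity are outside the scope of these results.
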